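# Attainable Pareto Optima of Multi-Objective Proximal Algorithms: Adaptive Weights, Adaptive Distances and Distributive Justice

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which optima an institution can attain by choosing the weights of the exact multi-objective proximal method, in which no group may ever lose. For the Euclidean distance, we construct a single convex quadratic problem whose Rawlsian solutions form a segment of Pareto optima. As the initial state varies, the attainable part of this segment runs through exactly its analytic (Suslin) subsets. The initial states from which some Rawlsian solution is attainable form a non-Borel set, and membership of a rational point in this set is $\Sigma^1_1$-complete. For quasiconvex losses, even approximate attainability is undecidable. In contrast, suppose that the institution may also choose, in each period, any sufficiently strongly convex quadratic proximal distance. Then attainability is a semialgebraic relation, decidable for rational data, whenever the losses are finite maxima of semialgebraic functions with Lipschitz gradients.

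**Keywords** Multi-objective · Proximal method · Neutrality · Distributive justice · Analytic set · Undecidability

**Mathematics Subject Classification** 90C29 · 90C30 · 03E15 · 03D35

## 1 Introduction

We describe the sets of optima to which a multi-objective proximal method can be steered. The question comes from the model of group dynamics of Bento, Ferreira, Soubeyran and Sousa Júnior [1]. There, society is divided into groups, and the loss of a group is that of its worst-off member. In each period, an institution weights the groups and takes a proximal step, subject to the condition that no group loses. The freedom to revise the weights is stressed in [1], where the aim is to reach a just state gradually. Which states does this freedom allow the institution to reach?

The convergence theory does not answer this. Under their respective hypotheses, the results of Bonnel et al. [2], of [1] and of Bento et al. [3] say that limits or accumulation points are weak Pareto or Pareto critical points. They do not say which of these points occur. The same holds for the continuous dynamics of Attouch et al. [4]. In economics the question is classical. A planning procedure is called *neutral* if its parameters can lead it to every Pareto optimum that all agents prefer to the initial state. Champsaur [5] and Cornet [6] proved neutrality theorems under convexity assumptions, and Schecter [7] studied the accessibility of optima by trade. One might therefore expect neutrality for convex losses, or at least a usable description of the attainable optima.

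Our three main results concern exact steps.

- **Adaptive weights, convex losses.** With the Euclidean distance, the attainable set is always analytic. For one convex quadratic problem, every analytic subset of its segment of Rawlsian solutions is the attainable part of that segment from some initial state. Deciding whether this part is nonempty is $\Sigma^1_1$-complete, hence harder than every arithmetical problem (Theorem 4.1). The curvature of the losses can be arbitrarily small relative to the proximal parameter.
- **Adaptive weights, quasiconvex losses.** No algorithm distinguishes initial states from which a Rawlsian solution is attainable from those where the worst loss can fall by at most a prescribed small fraction of its gap to the optimum (Theorem 4.2).
- **Adaptive distances.** If arbitrary sufficiently strongly convex quadratic distances are allowed, attainability is a semialgebraic relation for all semialgebraic losses of the max-type (1) below, convex or not. It is decidable for rational data (Theorem 5.1).

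The closest negative results known to us concern piecewise affine dynamics [8] and multi-mode systems among obstacles [9]. There, the switching rules or the obstacles are part of the data. Our convex problem is smooth and unconstrained, and all the switching must be produced by the no-loser condition. We take from that literature the simulation of counter machines. The use of infinite recurrence to obtain $\Sigma^1_1$-hardness is also known; see Harel [10].

Section 2 collects the background. Section 3 defines attainability and a class of programs. Sections 4 and 5 treat adaptive weights and adaptive distances, respectively. Section 6 interprets the results, and Sect. 7 concludes.

## 2 Basic Concepts and Notation

We write $y\preceq y'$ for the componentwise order, $\Delta$ for the unit simplex and $\|\cdot\|$ for the Euclidean or operator norm. Sequences are indexed from $0$, and $\omega|k$ denotes the first $k$ terms of $\omega$.

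A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. This class is stable under continuous images and preimages. Its effective counterpart is the class $\Sigma^1_1$ of relations defined by existential quantifiers over sequences followed by an arithmetical condition. We use the following standard facts; see [11, 12] for (F1) and (F2), and [13] for (F3).

**(F1)** The class $\Sigma^1_1$ is stable under finite unions and intersections, quantifiers over integers and computable substitutions. If $V\subset2^{\mathbb N}\times2^{\mathbb N}$ is $\Sigma^1_1$, there is a computable relation $R$ such that
$$(\omega,\beta)\in V\iff\exists\zeta\in\mathbb N^{\mathbb N}\ \forall k\ \ R(\omega|k,\beta|k,\zeta|k).$$

**(F2)** There is a $\Sigma^1_1$ set $U\subset2^{\mathbb N}\times2^{\mathbb N}$ whose sections $U_\omega$ are exactly the analytic subsets of $2^{\mathbb N}$. There is also a $\Sigma^1_1$ set $H$ of positive integers that is *complete*: every $\Sigma^1_1$ set of integers is its preimage under a computable map.

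**(F3)** Every partial computable function is computed by a finite program that acts on finitely many nonnegative integer counters by increments, decrements and zero tests.

In Sect. 5, *definable* refers to a fixed o-minimal structure over the real field; the reader may read "semialgebraic". We use four basic properties [14]:

- First-order formulas preserve definability.
- A definable subset of $\mathbb R^q\times\mathbb R^n$ has a finite partition into cells, whose nonempty fibers over $\mathbb R^q$ are connected by definable paths.
- A definable function of one variable is piecewise $C^1$, with derivative of constant sign on each piece.
- Every point in the closure of a definable set is the limit of a definable curve in that set (curve selection).

For semialgebraic sets given over $\mathbb Q$, cell decomposition and quantifier elimination are effective [15].

## 3 Basic Framework for the Attainability Problem

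As in [1], let $F=(f_1,\dots,f_m)$, where
$$f_j=\max_{i\in I_j}f_{ij}. \tag{1}$$
Each $I_j$ is finite, each $f_{ij}:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and each $f_j$ is bounded below. The *improving set* at $x$ is $\Omega(x):=\{y:F(y)\preceq F(x)\}$. A *Rawlsian solution* is a minimizer of $\Phi:=\max_jf_j$, the loss of the worst-off agent of the whole society [16]. It is in particular a weak Pareto point of $F$, which is the solution concept of [1].

Fix $\lambda>0$. A *run with adaptive weights* is an infinite sequence such that
$$x^{k+1}\in\operatorname{argmin}\Big\{\langle z^k,F(y)\rangle+\frac\lambda2\|y-x^k\|^2:\ y\in\Omega(x^k)\Big\},\qquad z^k\in\Delta. \tag{2}$$
Up to the normalization of $\lambda$, this is the exact Euclidean form of the method of [1]; see Remark 4.1 there. The *attainable set* $\mathcal E(x^0)$ consists of the limits of all convergent runs starting at $x^0$.

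**Proposition 3.1** *The set $\mathcal E(x^0)$ is analytic. If $F$ is semialgebraic over $\mathbb Q$ and $\lambda\in\mathbb Q$, the rational states from which some Rawlsian solution is attainable form a $\Sigma^1_1$ set.*

*Proof* A triple $(x^k,z^k,x^{k+1})$ violates (2) iff $x^{k+1}\notin\Omega(x^k)$ or some point of $\Omega(x^k)$ has a strictly smaller value. Such triples form a $\sigma$-compact set. Hence the tuples formed by a weight sequence, a corresponding run and its limit form a Borel set, and $\mathcal E(x^0)$ is a projection of it. In the semialgebraic case, condition (2), convergence and Rawlsian optimality of the limit are arithmetical conditions on a code for such a tuple. $\square$

To show that these bounds are exact, we will simulate programs of the following kind. Fix an integer $N\ge2$ and set
$$\eta:=1/N,\qquad b:=1+\eta,\qquad c:=1+2\eta .$$

**Definition 3.1** A *program* has registers $\rho_1,\dots,\rho_r$ with positive real values, and a finite directed graph $(Q,E)$ without loops or parallel edges, with an initial vertex $q_0$. Each edge carries one instruction, of one of three types:

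- multiply or divide one register by $b$ or by $c$;
- test an inequality $\ell_0+\sum_i\ell_i\rho_i\ge0$ with rational coefficients;
- pay claimant $1$, or pay claimant $2$.

Tests and payments leave the registers unchanged. An edge is *enabled* unless it carries a false test. A *computation* is an infinite walk from $q_0$ along enabled edges. If it makes infinitely many payments, its *output* is the sequence $\beta\in2^{\mathbb N}$ with $\beta_k=1$ iff payment number $k$ goes to claimant $1$.

Programs may be nondeterministic. Excluding loops and parallel edges is harmless, since edges can be subdivided using the test $0\ge0$. For $\omega\in2^{\mathbb N}$, put
$$\tau(\omega):=1+\sum_{k\ge0}2\omega_k3^{-k-1}\in[1,2].$$

**Lemma 3.1** *For every $\Sigma^1_1$ set $V\subset2^{\mathbb N}\times2^{\mathbb N}$, there is a program, containing a payment edge, whose set of outputs from the initial registers $(\tau(\omega),1,\dots,1)$ is $V_\omega$, for every $\omega$.*

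*Proof* A register with value $b^k$, $k\ge0$, serves as a counter. Its zero test consists of two edges, testing $\rho\le1$ and $\rho\ge b$. By (F3), a program can therefore store finite sequences and perform any computable operation on them.

Take $R$ as in (F1). At the start of stage $k$, the program has stored $\omega|k$, $\beta|k$ and $\zeta|k$. It first reads $\omega_k$. With $l:=1+\sum_{i<k}2\omega_i3^{-i-1}$, we have $\tau(\omega)\le l+3^{-k-1}$ if $\omega_k=0$, and $\tau(\omega)\ge l+2\cdot3^{-k-1}$ otherwise. A prime factor of $N+1$ divides neither $N$ nor $N+2$, so $\log b/\log c$ is irrational. A search thus finds $i,j\in\mathbb Z$ with $b^ic^j$ strictly between these two bounds. The program brings a scratch register from $1$ to $b^ic^j$, compares it with $\rho_1$, and brings it back.

Next, it chooses $\beta_k\in\{0,1\}$ freely, and chooses $\zeta_k$ by incrementing a counter as often as it likes. It checks $R$ for all lengths up to $k+1$. If a check fails, it moves to a vertex without outgoing edges. Otherwise, it makes the payment prescribed by $\beta_k$ and starts stage $k+1$.

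A computation pays infinitely often iff it completes all stages, in which case $\zeta$ witnesses $(\omega,\beta)\in V$. Conversely, every witness gives such a computation. $\square$

## 4 The Proximal Method with Adaptive Weights

In this section $\lambda=1$. We associate a convex quadratic problem with an integer $K\ge1$ and a program containing a payment edge. The variable is $x=(p,a,u,t,s)$, and we write $\xi=(p,a)$. The vector $p$ will encode the current vertex, and $a=(a_0,\dots,a_r)$ will encode the registers through $\rho_i=a_i/a_0$. The scalar $u$ is the undistributed part of a unit cake, and $t=(t_1,t_2)$ lists the parts received by the two claimants. The vector $s$ will detect deviations from the program.

**Vertices.** Let $p$ range over the space with orthonormal basis $\mathbf 1_*$, $(\mathbf 1_q)_{q\in Q}$. For a positive integer $M$, the vectors $v_q:=\mathbf 1_q+M\mathbf 1_*$ are linearly independent and have equal norms. For an edge $e=(q,q')$, define the symmetric matrix
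$$P_e:=\eta I+\frac bM\Big[(v_q-v_{q'})\mathbf 1_*^{\top}+\mathbf 1_*(v_q-v_{q'})^{\top}\Big]+\frac b{M^2}\mathbf 1_*\mathbf 1_*^{\top}.$$
Since $\langle\mathbf 1_*,v_{q'}\rangle=M$ and $\langle v_q-v_{q'},v_{q'}\rangle=-1$,
$$P_ev_{q'}=bv_q-v_{q'}. \tag{3}$$
Fix $M$ so large that every $P_e$ has its spectrum in $[\eta/b,\eta b]$.

**Registers.** Define $D_e$ by $I+D_e=\operatorname{diag}(d_0,\dots,d_r)$, where:

- for a test or a payment, all entries equal $b$;
- to multiply $\rho_i$ by $\kappa\in\{b,c\}$, take $d_i=b$ and all other entries $b\kappa$;
- to divide $\rho_i$ by $\kappa$, take $d_i=b\kappa$ and all other entries $b$.

Then $a\mapsto(I+D_e)^{-1}a$ performs the instruction of $e$ on the ratios $a_i/a_0$. The diagonal entries of $D_e$ lie in $[\eta,4\eta]$.

**Tests.** For $e=(q,q')$, choose a rational matrix $C_e$, scaled so that $\|C_e\|\le\eta/2$, with
$$C_e\xi\succeq0\iff p\in\mathbb Rv_{q'}\ \text{ and, if } e \text{ is a test, }\ \textstyle\sum_{i=0}^r\ell_ia_i\ge0. \tag{4}$$
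The vector $s$ has a block $s_e$ for each edge, with one coordinate per row of $C_e$. It has four more coordinates $s_i^\pm$, $i=1,2$. Put $\sigma_i:=s_i^+-s_i^-$.

**Losses.** Let $\chi_{ei}=1$ if $e$ pays claimant $i$, and $\chi_{ei}=0$ otherwise. Set
$$\chi_e:=\chi_{e1}+\chi_{e2},\qquad B(x):=u+t_1+t_2-1,\qquad\varphi(y):=\eta\,(2y+y^2/2).$$
The components of $F$ are
$$\begin{aligned}
f_e(x)&:=\tfrac12\langle P_ep,p\rangle+\tfrac12\langle D_ea,a\rangle-\langle s_e,C_e\xi\rangle+\tfrac{K\eta}2\|s\|^2\\
&\qquad+\tfrac\eta2B(x)^2+\tfrac\eta2\sum_{i=1}^2\chi_{ei}(u-\sigma_i)^2, &&e\in E,\\
g_i(x)&:=\varphi(\sigma_i-t_i),&&i=1,2,\\
h_l(x)&:=\varphi(s_l),&&\text{for each coordinate } s_l \text{ of } s.
\end{aligned}$$
We call the groups with losses $h_l$ *monitors*. Note that $\varphi\ge-2\eta$, that $\varphi$ is strictly increasing on $[-2,\infty[$, and that $\{\varphi\le0\}=[-4,0]$. Since $b\le3/2$ and $|\langle s_e,C_e\xi\rangle|\le\frac\eta4(\|s\|^2+\|\xi\|^2)$,
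$$f_e(x)\ge\tfrac\eta{12}\|\xi\|^2+\tfrac{K\eta}4\|s\|^2+\tfrac\eta2B(x)^2+\tfrac\eta2\sum_i\chi_{ei}(u-\sigma_i)^2. \tag{5}$$
For $\theta\in[0,1]$, let $x^*(\theta)$ be the state with $\xi=0$, $u=0$, $t=(\theta,1-\theta)$ and $s=0$.

**Lemma 4.1** *The losses are convex quadratic functions with rational coefficients. They are bounded below, and their Hessians have norm at most $(K+10)\eta$. Moreover, $\min\Phi=0$, the Rawlsian solutions are exactly the points $x^*(\theta)$, and each of them is Pareto optimal.*

*Proof* The estimate leading to (5) shows that the first four terms of $f_e$ form a positive definite quadratic form in $(\xi,s)$. Its Hessian has norm at most $(K+4)\eta$. Each of the two remaining terms is convex and contributes at most $3\eta$. The assertions on $g_i$ and $h_l$ are clear.

By (5), $\Phi\ge0$. If $\Phi(x)=0$, then $\xi=0$, $s=0$ and $B(x)=0$. Also $u=0$, since there is a payment edge, and $g_i\le0$ gives $t_i\ge0$. Thus $x=x^*(\theta)$ for some $\theta$. Conversely, $\Phi(x^*(\theta))=0$.

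Finally, if $F(y)\preceq F(x^*(\theta))$, then $\Phi(y)=0$, so $y=x^*(\theta')$. Comparing the values of $g_1$ and $g_2$ gives $\theta'=\theta$. $\square$

A state *codes* the vertex $q$ and the registers $\rho$ if
$$p=\varrho v_q,\quad a=a_0(1,\rho),\quad\varrho,a_0,u>0,\quad t\succeq0,\quad B(x)=0,\quad s=0 .$$
For an edge $e=(q,q')$, its *successor* $x_e=(p',a',u',t',0)$ is given by
$$p'=\frac\varrho b\,v_{q'},\qquad a'=(I+D_e)^{-1}a,\qquad u'=\frac u{1+\eta\chi_e},\qquad t_i'=t_i+\chi_{ei}\,\eta u'. \tag{6}$$
It codes the result of executing $e$. For $w\succeq0$, $w\ne0$, the *$w$-step* from $x$ is the minimizer of $\langle w,F\rangle+\frac12\|\cdot-x\|^2$ over $\Omega(x)$.

**Lemma 4.2** *Let $x$ code $(q,\rho)$.*

(i) *If $e$ is an enabled edge leaving $q$, then $x_e$ is the $w$-step from $x$ for some $w$ that satisfies $1\le\|w\|_1\le2$ and vanishes on the monitors.*

(ii) *If some $w$-step $y$ from $x$ has $s$-component zero, then $y=x_e$ for an enabled edge $e$ leaving $q$.*

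*Proof* We first write the stationarity equations of the subproblem at a point $y=(p',a',u',t',0)$. The coefficient of a loss in the Lagrangian is its weight plus the multiplier of its constraint. Denote the coefficients of $f_e$, $g_i$ and $h_l$ by $\alpha_e$, $\mu_i$ and $\nu_l/(2\eta)$; they are nonnegative. Put $\alpha:=\sum_e\alpha_e$ and $\pi_i:=\mu_i\varphi'(-t_i')$. Grouping $\nu$ into blocks like $s$, the equations are
$$p-p'=\sum_e\alpha_eP_ep',\qquad a-a'=\sum_e\alpha_eD_ea', \tag{7}$$
$$u-u'=\eta u'\sum_e\alpha_e\chi_e+\eta\alpha B(y),\qquad t_i-t_i'=\eta\alpha B(y)-\pi_i, \tag{8}$$
$$\nu_e=\alpha_eC_e\xi',\qquad\nu_i^\pm=\pm\Big(\eta u'\sum_e\alpha_e\chi_{ei}-\pi_i\Big). \tag{9}$$

(i) Take $y=x_e$. For every edge $\bar e$, since $\|p'\|=\|p\|/b$,
$$\langle P_{\bar e}p',p'\rangle\le\eta b\|p'\|^2=(\eta/b)\|p\|^2\le\langle P_{\bar e}p,p\rangle .$$
Also $0\preceq a'\preceq a$, $0<u'\le u$, $0\le t_i\le t_i'\le1$ and $B(y)=0$. Hence $y\in\Omega(x)$.

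Give weight $1$ to $f_e$, weight $\mu_i:=\chi_{ei}u'/(2-t_i')\in[0,1]$ to $g_i$, and weight $0$ to all other losses. At most one $\mu_i$ is nonzero, so $1\le\|w\|_1\le2$. The constraints of the monitors are active at $y$. Take $\nu_e:=C_e\xi'$, which is nonnegative by (4), and let all other multipliers vanish. By (3) and (6), equations (7)–(9) hold. The subproblem is convex, so $y$ solves it.

(ii) Slater's condition holds for $\Omega(x)$. Indeed, halving $\xi$ strictly decreases every $f_e$. Then making all coordinates of $s$ slightly negative, with $s_i^+<s_i^-$, strictly decreases the remaining losses too. Hence (7)–(9) hold, with coefficients that are not all zero. Since $\nu_i^\pm\ge0$, (9) yields
$$\nu_i^\pm=0,\qquad\pi_i=\eta u'\sum_e\alpha_e\chi_{ei}. \tag{10}$$
If $\alpha=0$, then $\nu=0$, $\pi=0$ and $t'=t$. As $\varphi'(-t_i)>0$, also $\mu=0$, a contradiction. So $E^+:=\{e:\alpha_e>0\}$ is nonempty.

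By (9), $C_e\xi'\succeq0$ for $e\in E^+$. By (7), $p'\ne0$. Thus (4) shows that all edges of $E^+$ end at the same vertex $q'$, and that $p'=\varrho'v_{q'}$ with $\varrho'\neq0$. Their starting vertices $q(e)$ are distinct from one another and from $q'$. From (3) and (7),
$$\varrho v_q=\varrho'\Big[(1-\alpha)v_{q'}+b\sum_{e\in E^+}\alpha_ev_{q(e)}\Big].$$
Linear independence forces $E^+$ to consist of the single edge $e=(q,q')$, with $\alpha_e=1$ and $\varrho'=\varrho/b$.

Now (7) gives $a'=(I+D_e)^{-1}a$. If $e$ is a test, then $a'=a/b$, so $e$ is enabled by (4). Adding the three equations (8), and using (10) and $B(x)=0$, we get $-B(y)=3\eta B(y)$. Hence $B(y)=0$, and (8) and (10) give the last two formulas in (6). $\square$

**Theorem 4.1** *Let $L>0$ and $\lambda=1$. There exist $n,m$ and convex quadratic functions $f_1,\dots,f_m$ on $\mathbb R^n$, with rational coefficients, bounded below and with $L$-Lipschitz gradients, together with injective affine maps $x^*:[0,1]\to\mathbb R^n$ and $x^0:[1,2]\to\mathbb R^n$ with rational coefficients, such that the following holds. Write*
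$$\Theta(\tau):=\{\theta\in[0,1]:x^*(\theta)\in\mathcal E(x^0(\tau))\}.$$

(a) *The Rawlsian solutions are exactly the points $x^*(\theta)$. Each is Pareto optimal and lies in $\Omega(x^0(\tau))$ for every $\tau$.*

(b) *A subset of $[0,1]$ equals $\Theta(\tau)$ for some $\tau$ if and only if it is analytic.*

(c) *The set $\{\tau:\Theta(\tau)\neq\emptyset\}$ is not Borel.*

(d) *For $k\ge1$, the set $\Theta(2-3^{-k})$ is $[0,1]$ if $k\in H$, and is empty otherwise. Deciding whether some Rawlsian solution is attainable from a given rational state is $\Sigma^1_1$-complete.*

*The sets $\Theta(\tau)$ do not change if $\lambda$ in (2) is replaced by freely chosen numbers $\lambda_k>0$.*

*Proof* Let $U$ and $H$ be as in (F2). Declare $(\omega,\beta)\in V$ in the following three cases:

- $\omega=00\omega'$ and $(\omega',\beta)\in U$;
- $\omega=01\omega'$ and $(\omega',\omega')\in U$;
- $\omega$ begins with $1^k0$ for some $k\in H$.

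By (F1), $V$ is $\Sigma^1_1$. Take $K=1$ and $N\ge2$ with $22\eta\le L$. Let $F$ be built from the program of Lemma 3.1.

The problem of the theorem is $(F,2F)$. It has the same improving sets, Pareto optima and Rawlsian solutions as $F$. Its step (2) with weights $(z',z'')$ and parameter $\lambda_k$ is the $w$-step of $F$ with $w=(z'+2z'')/\lambda_k$. Already for $\lambda_k=1$, every $w\succeq0$ with $1\le\|w\|_1\le2$ arises in this way: take
$$z'=(2-\|w\|_1)\frac{w}{\|w\|_1},\qquad z''=(\|w\|_1-1)\frac{w}{\|w\|_1}.$$

Let $x^0(\tau)$ be the state with
$$p=\kappa v_{q_0},\quad a=\kappa(1,\tau,1,\dots,1),\quad u=1,\quad t=0,\quad s=0 .$$
Here the rational $\kappa>0$ is so small that $f_e(x^0(\tau))\le\eta$ for all $e$ and $\tau$. All losses are nonnegative at $x^0(\tau)$, so (a) follows from Lemma 4.1.

Define $\vartheta(\beta):=\sum_{k\ge0}\beta_k\eta b^{-k-1}$. The numbers $\eta b^{-k-1}$ have sum $1$, and each is at most the sum of the later ones. By greedy expansion, the continuous map $\vartheta:2^{\mathbb N}\to[0,1]$ is onto. We claim that
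$$\Theta(\tau(\omega))=\vartheta(V_\omega),\qquad\omega\in2^{\mathbb N}. \tag{11}$$

Let $\beta\in V_\omega$, and take a computation with output $\beta$. By Lemma 4.2(i), its coding states form a run. By (6), $\xi^k\to0$. Payment number $k$ lowers $u$ to $b^{-k-1}$ and transfers $\eta b^{-k-1}$ to a claimant. Hence the run converges to $x^*(\vartheta(\beta))$.

Conversely, let a run from $x^0(\tau(\omega))$, with arbitrary $\lambda_k>0$, converge to $x^*(\theta)$. Each sequence $h_l(x^k)$ is nonincreasing, starts at $0$ and tends to $0$. It is therefore identically zero. By (5) and $f_e(x^k)\le\eta$, we have $\|s^k\|\le2$, and so $s^k=0$ for all $k$. By Lemma 4.2(ii) and induction, the run codes a computation. Since $u^k\to0$, this computation pays infinitely often. Its output $\beta$ belongs to $V_\omega$, and $\theta=\vartheta(\beta)$. This proves (11).

The same argument shows, for every $\tau\in[1,2]$, that $\Theta(\tau)$ is the image under $\vartheta$ of the set of outputs, whether or not $\lambda_k$ may vary. This gives the last assertion of the theorem.

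Each $\Theta(\tau)$ is analytic by Proposition 3.1. If $A\subset[0,1]$ is analytic, then $\vartheta^{-1}(A)=U_{\omega'}$ for some $\omega'$, and (11) gives $\Theta(\tau(00\omega'))=A$. This proves (b).

The preimage of $\{\tau:\Theta(\tau)\ne\emptyset\}$ under the continuous map $\omega'\mapsto\tau(01\omega')$ is $\{\omega':(\omega',\omega')\in U\}$. The complement of this set differs from every section of $U$, so it is not analytic. This proves (c).

Finally, $\tau(1^k000\cdots)=2-3^{-k}$. Thus (d) follows from (11) and Proposition 3.1. $\square$

### 4.1 Quasiconvex Case

Theorem 4.1 concerns exact attainment. With quasiconvex losses, approximation is also impossible.

**Theorem 4.2** *Let $L>0$, $\varepsilon\in\,]0,1[$ and $\lambda=1$. There are semialgebraic quasiconvex losses of the form (1), with $\min\Phi=0$, and a computable sequence of rational states $y^j$ with $\Phi(y^j)>0$, such that:*

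(a) *if the $j$th Turing machine halts, some run (2) from $y^j$ converges to a Rawlsian solution;*

(b) *otherwise, every run (2) from $y^j$ satisfies $\Phi(x^k)\ge(1-\varepsilon)\Phi(y^j)$ for all $k$.*

*Proof* Choose a rational $\delta\in\,]0,1/2[$ with $(1-2\delta)^2\ge(1-\varepsilon)(1+\delta)$. Take $K\ge8/\delta^2$, and then $N$ with $12\eta<\delta^2$ and $2(K+10)\eta\le L$.

By (F3), there is a program that, from registers $(b^j,1,\dots,1)$, simulates the $j$th machine without paying, and pays claimant $1$ forever if the machine halts. Build $F$ from it. Let $y^j$ code the initial configuration, with $u=1$, $t=0$ and $\xi$ so small that $\eta/2\le\Phi(y^j)\le(1+\delta)\eta/2$.

Obtain $\tilde F$ from $F$ by replacing each $h_l$ with
$$\tilde h_l(x):=\max\{\varphi(s_l),\psi(u)\},\qquad\psi(u):=-\eta\,\frac{(u-1+\delta)_+^2}{1+(u-1+\delta)_+^2}.$$
The function $\psi$ is nonincreasing and has a $2\eta$-Lipschitz derivative. Thus $\tilde h_l$ is quasiconvex and of the form (1). Since $\psi\le0$, the function $\Phi$ is unchanged. The problem of the theorem is $(\tilde F,2\tilde F)$, which merely doubles $\Phi$. It therefore suffices to consider $w$-steps of $\tilde F$, meaning any minimizers of the subproblem, with $1\le\|w\|_1\le2$.

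At a coding state, $\tilde F$ and $F$ have the same value and the same improving set. The steps of Lemma 4.2(i) put no weight on the monitors, so they remain available. This proves (a).

Suppose that the machine does not halt. Let an iterate $x$ code a configuration reached by the program, so that $u=1$. Let $y$ be the next iterate, with components $u'$ and $s'$. Along the run, all losses lie in $[-2\eta,\eta]$, and $\|s\|\le2/\sqrt K$ by (5). Hence
$$\tfrac12\|y-x\|^2\le\langle w,\tilde F(x)-\tilde F(y)\rangle\le6\eta .$$
It follows that $u'>1-\delta$, that is, $\psi(u')<0$.

If $s'=0$, then $\tilde F=F$ near $y$. So $y$ is a local, hence global, solution of the convex subproblem for $F$. By Lemma 4.2(ii), it codes a next configuration, again with $u=1$.

If $s'_l\neq0$ for some $l$, then $\varphi(s_l')\le0$ and $|s_l'|\le2$ give $\varphi(s'_l)<0$. Thus $\tilde h_l(y)<0$. This inequality persists, so $\psi(u)<0$ at all later iterates.

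In both cases, $u>1-\delta$ throughout the run. Also $|\sigma_1|\le\sqrt2\|s\|\le\delta$. Applying (5) to a payment edge gives
$$\Phi(x^k)\ge\tfrac\eta2(1-2\delta)^2\ge(1-\varepsilon)\Phi(y^j).\qquad\square$$

### 4.2 Strongly Convex Case

Convexity cannot be replaced by strong convexity in Theorem 4.1(b). This follows from the usual contraction estimate for proximal steps.

**Proposition 4.1** *If every $f_j$ is $\mu$-strongly convex, with $\mu>0$, then $\mathcal E(x^0)$ is compact and connected.*

*Proof* The map $\Omega$ is locally bounded and has a closed graph. It is also inner semicontinuous. Indeed, $x\in\Omega(x)$, and if $y\in\Omega(x)\setminus\{x\}$, all losses on the open segment $]x,y[$ are strictly smaller than at $x$. By Berge's maximum theorem, the unique solution of (2) is continuous in $(x^k,z^k)$.

Given a run, take $y$ in the nonempty set $\bigcap_k\Omega(x^k)$. Strong convexity of the subproblem and $F(y)\preceq F(x^{k+1})$ give
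$$(\lambda+\mu)\|y-x^{k+1}\|^2\le\lambda\|y-x^k\|^2 .$$
Since $\Omega(x^0)$ is bounded, runs converge uniformly with respect to the weights. The limit is thus a continuous function on the compact connected space $\Delta^{\mathbb N}$. $\square$

## 5 The Proximal Method with Adaptive Distances

Now let the institution also choose symmetric matrices $A_k$, all of whose eigenvalues are at least $\lambda$:
$$x^{k+1}\in\operatorname{argmin}\Big\{\langle z^k,F(y)\rangle+\tfrac12\langle A_k(y-x^k),y-x^k\rangle:\ y\in\Omega(x^k)\Big\},\qquad z^k\in\Delta. \tag{12}$$
No upper bound is imposed on $A_k$. Let $\mathcal V(x^0)$ be the set of limits of such runs. Throughout this section, the $f_{ij}$ are definable and $\lambda>L$.

We need a decomposition lemma. Basu et al. [17] decompose compact definable sets of dimension at most two into monotone cells and construct monotone curves in them. The statement below holds in every dimension, but it lets the path leave the part that contains its endpoints. The proof uses the idea of Riesz's rising sun lemma.

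**Lemma 5.1** *Let $Z\subset\mathbb R^q\times\mathbb R^n$ be definable and $0\le p\le n$. Then $Z$ has a finite definable partition such that, for every part $P$ and every $\sigma\in\mathbb R^q$, any two points of the fiber $P_\sigma$ are joined by a definable path in $Z_\sigma$ whose first $p$ coordinates are monotone.*

*Proof* We argue by induction on $p$, for all $q$ and $Z$. The case $p=0$ is cell decomposition.

Let $p\ge1$. Apply the case $p-1$ to $\{((\sigma,x_p),x):(\sigma,x)\in Z\}$. This partitions $Z$ into sets $T$ with the following property: two points of $T_\sigma$ with equal $p$th coordinates are joined in $Z_\sigma$ by a definable path on which that coordinate is constant and the first $p-1$ are monotone. Call this a *level path*. Next, apply the case $p-1$ to each $T$, obtaining the parts $P$.

Let $x,y\in P_\sigma$, with $P\subset T$ and, say, $x_p\le y_p$. They are joined by a definable path $\gamma:[0,1]\to T_\sigma$ whose first $p-1$ coordinates are monotone. Put
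$$g(t):=\min\Big\{y_p,\ \max_{t'\le t}\gamma_p(t')\Big\}.$$
This function is continuous and nondecreasing, and it agrees with $\gamma_p$ at $0$ and $1$.

The open definable set $\{g\ne\gamma_p\}$ is a finite union of intervals, and $g$ is locally constant on it. Indeed, where $\gamma_p>g$, we have $g=y_p$ nearby. Where $\gamma_p<g$, the running maximum is locally constant. Hence $\gamma_p$ takes equal values at the two ends of each component interval. On each of them, replace $\gamma$ by a level path with the same endpoints. The new path has $p$th coordinate $g$, and its first $p-1$ coordinates are still monotone. $\square$

Put $S:=\frac1m\sum_jf_j$. Write $y\lhd x$ if $F(y)\preceq F(x)$ and $S(y)<S(x)$. Every step (12) with $x^{k+1}\ne x^k$ satisfies $x^{k+1}\lhd x^k$.

A *stratum* is a maximal set on which all the active index sets in (1) are constant. A path $\gamma$ on a compact interval is *steep* if every $f_j\circ\gamma$ is nonincreasing and, for some $\kappa>0$,
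$$S(\gamma(t))-S(\gamma(t'))\ge\kappa\|\gamma(t)-\gamma(t')\|,\qquad t\le t'.$$

**Lemma 5.2** (i) *A steep path contained in a stratum can be traversed by finitely many steps (12), with all iterates on the path.*

(ii) *There is a finite definable partition $\mathcal P$ of $\mathbb R^n$, refining the strata, such that $y$ can be reached from $x$ by finitely many steps (12) whenever $x$ and $y$ lie in the same part and $y\lhd x$.*

*Proof* (i) For each $j$, choose an index $i(j)$ active on the stratum, and put $\bar S:=\frac1m\sum_jf_{i(j)j}$. Then $\bar S\le S$ everywhere, with equality on the stratum.

Let $x=\gamma(t)$ and $y=\gamma(t')$, with $t<t'$ and $d:=y-x\ne0$. Set $v:=-\nabla\bar S(y)-\lambda d$. Since $\nabla\bar S$ is $L$-Lipschitz,
$$\langle v,d\rangle\ge S(x)-S(y)-(\lambda+L/2)\|d\|^2\ge\kappa\|d\|-(\lambda+L/2)\|d\|^2 .$$
This is positive when $\|d\|<\kappa/(\lambda+L/2)$. In that case $A:=\lambda I+vv^{\top}/\langle v,d\rangle$ is admissible, and $Ad=-\nabla\bar S(y)$.

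Thus $y$ minimizes the convex function $\bar S+\frac12\langle A(\cdot-x),\cdot-x\rangle$ on $\mathbb R^n$. It remains a minimizer when $\bar S$ is replaced by $S$. Since $y\in\Omega(x)$, it is a step (12) with equal weights. Uniform continuity of $\gamma$ finishes the proof of (i).

(ii) Fix a stratum $X$. Let $G(\kappa,x)$ list the functions $f_j(x)$ and $S(x)\pm\kappa x_i$. Apply Lemma 5.1, with parameter $\kappa$ and the entries of $G$ as the monotone coordinates, to
$$\{(\kappa,G(\kappa,x),x):\ 0<\kappa<1,\ x\in X\}.$$
For each $x$, by o-minimality, the part containing $(\kappa,G(\kappa,x),x)$ is the same for all small $\kappa$. Partition $X$ according to this eventual part. This partition is finite and definable.

Let $y\lhd x$ lie in the same part. For small $\kappa$, we have $G(\kappa,y)\preceq G(\kappa,x)$. Hence there is a path in $X$ from $x$ to $y$ along which all entries of $G(\kappa,\cdot)$ are nonincreasing. It is steep, with constant $\kappa/\sqrt n$, and (i) applies. $\square$

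**Theorem 5.1** *Let the functions $f_{ij}$ in (1) be definable, and let $\lambda>L$. Then $\{(x^0,x^*):x^*\in\mathcal V(x^0)\}$ is definable. If the $f_{ij}$ are semialgebraic over $\mathbb Q$ and $\lambda\in\mathbb Q$, a formula for this set can be computed. In that case it is decidable whether (12) can attain a Rawlsian solution from a given rational state.*

*Proof* Call $(x,y)$ a *link* in any of three cases: $x=y$; $y$ is one step (12) from $x$; or $y\lhd x$ and both lie in the same part of $\mathcal P$. Links form a definable relation. By Lemma 5.2, each link is realized by finitely many steps.

Conversely, consider a finite sequence of steps. Its first point is linked to the last iterate in the same part, which is linked to the next iterate, if there is one. The remaining iterates avoid that part. Repeating this, we join the two ends by at most $2|\mathcal P|$ links. Hence the set $\mathcal R(x^0)$ of states reached in finitely many steps is definable, uniformly in $x^0$.

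We claim that $x^*\in\mathcal V(x^0)$ iff one of the following first-order conditions holds.

1. $x^*\in\mathcal R(x^0)$, and $x^*$ is a step (12) from itself.
2. There are $P\in\mathcal P$ and $x\in P\cap\mathcal R(x^0)$ such that $x^*$ lies in the closure of $Y:=\{y\in P\cap\Omega(x):x^*\lhd y\}$.

Condition 1 describes exactly the limits of eventually constant runs. For any other run converging to $x^*$, we have $x^*\lhd x^k$ for all $k$. Taking a part $P$ that is visited infinitely often, and an iterate $x\in P$, gives condition 2.

Assume condition 2. By curve selection, there is a definable curve $\gamma:\,]0,t_0]\to Y$ tending to $x^*$ at $0$. Along it, $f_j\ge f_j(x^*)$ and $S>S(x^*)$. After decreasing $t_0$, we may therefore assume that $\gamma$ and $S\circ\gamma$ are $C^1$, that every $f_j\circ\gamma$ is nondecreasing, and that $(S\circ\gamma)'>0$. Since $S(x^*)<S(x)$, we may also assume $\gamma(t_0)\lhd x$.

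By Lemma 5.2(ii), $\gamma(t_0)\in\mathcal R(x^0)$. Traversed backwards, $\gamma$ is steep on each interval $[2^{-i-1}t_0,2^{-i}t_0]$. Applying Lemma 5.2(i) successively yields a run converging to $x^*$. This proves the claim.

The partition $\mathcal P$ and the final formula are obtained by finitely many cell decompositions and first-order operations. In the semialgebraic case these are effective, and the set of Rawlsian solutions is semialgebraic too. $\square$

## 6 Consequences for a Group Dynamic of Distributive Justice

Every step (2) or (12) satisfies
$$\langle z^k,F(x^k)-F(x^{k+1})\rangle\ge\tfrac\lambda2\|x^{k+1}-x^k\|^2 .$$
All our runs are thus worthwhile transitions without losers, in the terminology of [1].

In Theorem 4.1, the Rawlsian solutions are the divisions $(\theta,1-\theta)$ of a cake. Every division is efficient, and every group weakly prefers it to the initial state. Nevertheless, the divisions attainable by reweighting may be all of them, none of them, exactly the rational ones or exactly the irrational ones, depending on the initial state. The cause is that gains are irrevocable. A careless choice of weights gives a monitor an unintended gain, and every Rawlsian solution would require taking it back.

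Choosing $A_k$ means choosing the relative costs of different directions of change. With this additional instrument, and for $L<1$, Theorem 5.1 shows that the attainable divisions in the same problem form a finite union of intervals and points, computable from any rational initial state. Changing only the overall level $\lambda_k$ of resistance has no such effect, by the last assertion of Theorem 4.1.

## 7 Conclusions

For the exact Euclidean proximal method with adaptive weights, the general upper bounds on the complexity of attainability are reached by one convex quadratic problem. In particular, no algorithm, and no Borel condition on the initial state, characterizes when a Rawlsian solution can be reached. With freely adaptive quadratic distances and $\lambda>L$, the question has a semialgebraic answer for all semialgebraic losses of the form (1).

Our construction is a worst-case one. It uses many groups, zero weights, and monitors that gain nothing in the end; we make no claim about generic problems or inexact steps. We do not know the least number of groups for which attainability is undecidable, nor whether Theorem 5.1 survives a uniform bound on the condition numbers of the matrices $A_k$.

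## References

1. Bento, G.C., Ferreira, O.P., Soubeyran, A., Sousa Júnior, V.L.: Inexact multi-objective local search proximal algorithms: application to group dynamic and distributive justice problems. J. Optim. Theory Appl. **177**, 181–200 (2018)
2. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953–970 (2005)
3. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024)
4. Attouch, H., Garrigos, G., Goudou, X.: A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. J. Math. Anal. Appl. **422**, 741–771 (2015)
5. Champsaur, P.: Neutrality of planning procedures in an economy with public goods. Rev. Econ. Stud. **43**, 293–299 (1976)
6. Cornet, B.: Neutrality of planning procedures. J. Math. Econ. **11**, 141–160 (1983)
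7. Schecter, S.: Accessibility of optima in pure exchange economies. J. Math. Econ. **4**, 197–216 (1977)
8. Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., Tsitsiklis, J.N.: Deciding stability and mortality of piecewise affine dynamical systems. Theor. Comput. Sci. **255**, 687–696 (2001)
9. Krishna, S.N., Kumar, A., Somenzi, F., Touri, B., Trivedi, A.: The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151 (2017)
10. Harel, D.: Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM **33**, 224–248 (1986)
11. Moschovakis, Y.N.: Descriptive Set Theory, 2nd edn. American Mathematical Society, Providence (2009)
12. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York (1967)
13. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
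14. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
15. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
16. Rawls, J.: A Theory of Justice. Harvard University Press, Cambridge (1971)
17. Basu, S., Gabrielov, A., Vorobjov, N.: Triangulations of monotone families I: two-dimensional families. arXiv:1402.0460 (2014)
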